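# A Short Proof of Finite Termination for Kuno's Sum-of-Ratios Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof that Kuno's branch-and-bound algorithm for maximizing a sum of linear ratios on a polytope, with positive numerators and denominators, stops with a globally $\epsilon$-optimal solution for every $\epsilon>0$. The proof consists of one error estimate and one telescoping sum. It treats bisection and $\omega$-division together, allows any order of selecting subproblems, and uses no limiting argument. It also gives an explicit bound on the depth of the search tree.

**Key words:** Global optimization, fractional programming, sum of linear ratios, branch-and-bound algorithm, $\omega$-division, finite termination.

## 1. Introduction

A single linear ratio can be maximized on a polytope by linear programming, as Charnes and Cooper showed [1]. A sum of such ratios may have local maxima that are not global, and is often handled by a search in a space of low dimension (see, e.g., [2, 5]). Kuno's algorithm SUMRATIO [6] is of this kind. It subdivides the range of each ratio, by bisection or by $\omega$-division, and overestimates each ratio by the minimum of two affine functions. His main result, Theorem 5.1 of [6], says that for positive numerators and denominators and any $\epsilon>0$, the algorithm finds a globally $\epsilon$-optimal solution in finite time.

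The proof in [6] follows the classical analysis of rectangular algorithms [3, 4, 8]. It assumes an infinite nested sequence of subproblems, extracts subsequences, and locates the limits of the division points. It then shows, separately for each rule, that the error tends to zero. Kuno later reported a theoretical flaw in the journal version and showed that the algorithm works in spite of it [7]. We have seen only the abstract of [7]; our comparisons and numbering refer to the technical report [6].

In this paper, we will prove the same theorem without limits. The error of each overestimator is at most a constant times the distance from the ratio to the *nearer* end of its range. Hence, under either rule, a division shortens the ranges by at least a fixed multiple of the total error. Since the ranges have finite length, the errors along a branch have bounded sum.

The algorithm and the overestimator are Kuno's, and the first identity in (3.3) below appears in his proof that the overestimator is valid. He uses only its sign, whereas we also use its size. Bounding the error by the diameter of a cell is a standard way to analyze bisection (see, e.g., [10]), but it does not cover $\omega$-division, where cells need not shrink to points. The principle that a large error at the relaxed solution forces a cut of definite size is not ours either. It is the quantitative form of the classical argument and, as we recall it, underlies the count of subproblems by Udell and Boyd [9] for sums of sigmoids. What we add is the two-sided estimate for Kuno's overestimator and the resulting proof, which uses no lemma from these works.

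Section 2 states the problem and the algorithm. Section 3 gives the error estimate, and Section 4 applies it to the two rules. Section 5 proves the theorem.

## 2. Reduction to $p$-dimensional boxes

Let $X=\{\mathbf x\in\mathbb R^n\mid A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\}$ be nonempty and bounded. For $i=1,\dots,p$, let $\xi_i$ and $\eta_i$ be affine functions that are positive on $X$, and put $r_i=\eta_i/\xi_i$. The problem is

$$
\left|\begin{array}{ll}\text{maximize}& F(\mathbf x)=\displaystyle\sum_{i=1}^p r_i(\mathbf x)\\ \text{subject to}&\mathbf x\in X.\end{array}\right. \tag{2.1}
$$

Let $z^*>0$ be its optimal value. A point $\mathbf x\in X$ is *globally $\epsilon$-optimal* if $F(\mathbf x)\ge z^*-\epsilon$.

The algorithm starts from any numbers $s_i^1,t_i^1,u_i,v_i$ such that

$$
0<s_i^1\le r_i\le t_i^1,\qquad 0<u_i\le \xi_i+\eta_i\le v_i\qquad\text{on }X. \tag{2.2}
$$

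Such numbers can be found by linear programming [1]. In [6], a subproblem is given by the cones $s_i\xi_i\le\eta_i\le t_i\xi_i$, $i=1,\dots,p$. On $X$, these inequalities say that $\mathbf r=(r_1,\dots,r_p)$ lies in the box

$$
B=[s_1,t_1]\times\cdots\times[s_p,t_p].
$$

We therefore speak of boxes, and write $B^1$ for the box with sides $[s_i^1,t_i^1]$. For a tolerance $\epsilon\ge0$, the algorithm reads as follows.

**algorithm SUMRATIO.** Put $B^1$ on a list, set $z^\epsilon:=0$, and let $\mathbf x^\epsilon$ be any point of $X$. Repeat Steps 1–3 until the list is empty, and then output $\mathbf x^\epsilon$.

*Step 1.* Remove a box $B$ from the list.

*Step 2 (bounding operation).* Compute the bound $\bar z(B)$ and the point $\bar{\mathbf x}$ of Section 3. If $\bar z(B)\le z^\epsilon+\epsilon$, discard $B$ and skip Step 3.

*Step 3 (branching operation).* If $F(\bar{\mathbf x})>z^\epsilon$, set $z^\epsilon:=F(\bar{\mathbf x})$ and $\mathbf x^\epsilon:=\bar{\mathbf x}$. In either case, divide $B$ into two children as in Section 4 and put both on the list.

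The choice in Step 1 is arbitrary. It includes the two rules of [6], *depth first* and *best bound* (largest $\bar z(B)$ first). The initial $\mathbf x^\epsilon$ has no effect on the run and only supplies an output if $B^1$ is discarded at once. The value $z^\epsilon$ never decreases, and at all times

$$
0\le z^\epsilon\le F(\mathbf x^\epsilon)\le z^*. \tag{2.3}
$$

## 3. Bounding operation (Step 2)

For a box $B\subset B^1$, Kuno's overestimator of $r_i$ is $\phi_i=\min\{f_i,g_i\}$, where

$$
f_i=s_i+\frac{(t_i+1)(\eta_i-s_i\xi_i)}{u_i},\qquad g_i=t_i+\frac{(s_i+1)(\eta_i-t_i\xi_i)}{v_i}.
$$

Step 2 computes

$$
\bar z(B)=\max\Big\{\sum_{i=1}^p\phi_i(\mathbf x)\ \Big|\ \mathbf x\in X,\ \mathbf r(\mathbf x)\in B\Big\} \tag{3.1}
$$

and any maximizer $\bar{\mathbf x}$. If (3.1) is infeasible, then $\bar z(B)=-\infty$ and $B$ is discarded. Since $f_i$ and $g_i$ are affine, (3.1) is a linear program: maximize $\sum_i\zeta_i$ subject to $\mathbf x\in X$, $s_i\xi_i\le\eta_i\le t_i\xi_i$, $\zeta_i\le f_i$ and $\zeta_i\le g_i$.

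Let $K=\max_i\,(t_i^1+1)v_i/u_i$. This constant is at least $1$ and does not depend on $B$.

**Lemma 3.1.** *At every point of $X$ where $s_i\le r_i\le t_i$, we have*

$$
0\le\phi_i-r_i\le K\min\{r_i-s_i,\ t_i-r_i\}. \tag{3.2}
$$

*Proof:* Drop the index $i$, and put $\alpha=(t+1)\xi/u$ and $\beta=(s+1)\xi/v$. Substituting $\eta=r\xi$ gives

$$
f-r=(\alpha-1)(r-s),\qquad g-r=(1-\beta)(t-r). \tag{3.3}
$$

By (2.2), $u\le(r+1)\xi\le v$. Together with $0<s\le r\le t\le t^1$, this yields $0<\beta\le1\le\alpha\le K$. Thus $\alpha-1$ and $1-\beta$ both lie in $[0,K]$, and (3.2) follows on taking the smaller of the two quantities in (3.3). ■

The left inequality shows that the bound is valid:

$$
F(\mathbf x)\le\bar z(B)\quad\text{whenever }\mathbf x\in X\text{ and }\mathbf r(\mathbf x)\in B. \tag{3.4}
$$

## 4. Branching operation (Step 3)

Write $\bar r_i=r_i(\bar{\mathbf x})$ and $e_i=\phi_i(\bar{\mathbf x})-\bar r_i$. The children of $B$ are obtained by replacing one side $[s_q,t_q]$ with $[s_q,w]$ and with $[w,t_q]$. One of two rules is used throughout the run, with ties broken arbitrarily.

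*Bisection of ratio $\lambda\in(0,1)$.* The index $q$ maximizes $t_i-s_i$, and $w=(1-\lambda)s_q+\lambda t_q$.

*$\omega$-division.* The index $q$ maximizes $e_i$, and $w=\bar r_q$.

Put $\mu=\min\{\lambda,1-\lambda\}$ for bisection and $\mu=1$ for $\omega$-division, and let

$$
C=pK/\mu,\qquad L(B)=\sum_{i=1}^p(t_i-s_i).
$$

**Lemma 4.1.** *Under either rule, each child $B'$ of $B$ satisfies*

$$
\bar z(B)-F(\bar{\mathbf x})\le C\,[L(B)-L(B')]. \tag{4.1}
$$

*Proof:* Let $j$ maximize $e_i$, with $j=q$ in the case of $\omega$-division. By Lemma 3.1,

$$
\bar z(B)-F(\bar{\mathbf x})\le p\,e_j\le pK\min\{\bar r_j-s_j,\ t_j-\bar r_j\}\le C\min\{w-s_q,\ t_q-w\}.
$$

For $\omega$-division, the last step is an equality. For bisection, it holds because $t_j-s_j\le t_q-s_q=\min\{w-s_q,\,t_q-w\}/\mu$. Finally, $L(B)-L(B')$ is either $w-s_q$ or $t_q-w$. ■

## 5. Finiteness of the algorithm

The boxes generated by the algorithm form a binary tree, whose root $B^1$ has depth $0$.

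**Theorem 5.1.** *Let $\epsilon>0$ and let problem (2.1) satisfy the assumptions of Section 2. Under either division rule and any selection in Step 1, SUMRATIO stops after finitely many iterations, and its output $\mathbf x^\epsilon$ is globally $\epsilon$-optimal. Moreover, no box has depth greater than $(C\,L(B^1)+z^*)/\epsilon$.*

*Proof:* Let $B^1,\dots,B^{N+1}$ be a path from the root. For $\ell\le N$, let $\bar{\mathbf x}^\ell$ be the point computed for $B^\ell$, and let $z_\ell$ be the value of $z^\epsilon$ when $B^\ell$ is tested in Step 2. Let $z_{N+1}$ be its value just after $B^N$ is divided.

The update in Step 3 ensures $F(\bar{\mathbf x}^\ell)\le z_{\ell+1}$. Since $B^\ell$ was not discarded, Lemma 4.1 gives

$$
\epsilon<\bar z(B^\ell)-z_\ell\le C\,[L(B^\ell)-L(B^{\ell+1})]+(z_{\ell+1}-z_\ell),\qquad \ell=1,\dots,N.
$$

Summing and using (2.3), we obtain

$$
N\epsilon\le C\,L(B^1)+z^*.
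$$

A binary tree of bounded depth is finite. Each of its nodes takes one iteration and one linear program, so the algorithm stops.

When it stops, the discarded boxes cover $B^1$. One of them, say $B$, contains $\mathbf r(\mathbf x^*)$ for an optimal solution $\mathbf x^*$. By (3.4), the test in Step 2, the monotonicity of $z^\epsilon$ and (2.3),

$$
z^*\le\bar z(B)\le z^\epsilon+\epsilon\le F(\mathbf x^\epsilon)+\epsilon.\qquad ■
$$

The term $z_{\ell+1}-z_\ell$ is needed because SUMRATIO tests a box *before* it updates $z^\epsilon$. A box may therefore be divided even when $\bar z(B)-F(\bar{\mathbf x})\le\epsilon$, a case that the proof in [6] passes over.

The main proof is now complete. The same telescoping also handles zero tolerance.

**Corollary 5.2.** *Let $\epsilon=0$ and use the best bound rule, with either division rule. If SUMRATIO stops, its output is globally optimal. Otherwise the tree has an infinite branch, and every infinite branch $B^1,B^2,\dots$ satisfies*

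$$
\sum_{\ell=1}^\infty\,[z^*-F(\bar{\mathbf x}^\ell)]\le C\,L(B^1).
$$

*In particular, the points $\bar{\mathbf x}^\ell$ of such a branch have limit points, all of which are globally optimal.*

*Proof:* If the algorithm stops, the last paragraph of the preceding proof applies. Otherwise the tree is infinite, and we obtain an infinite branch by always passing to a child with infinitely many descendants.

In an infinite run no box is discarded, for once the box of largest bound is discarded, so are all the others on the list. Hence the list covers $B^1$ at the start of every iteration, and by (3.4) each selected box has $\bar z(B)\ge z^*$. Lemma 4.1 now gives

$$
0\le z^*-F(\bar{\mathbf x}^\ell)\le C\,[L(B^\ell)-L(B^{\ell+1})],
$$

and we sum over $\ell$. The last assertion follows because $X$ is compact and $F$ is continuous on it. ■

Corollary 5.2 of [6] is worded for the sequence of all relaxed solutions, but its proof treats those on one infinite branch. We claim only the latter form.

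### THE LINEAR PROGRAM WITH BOUNDED VARIABLES

For computation, [6, (3.5)] replaces the constraints $s_i\xi_i\le\eta_i\le t_i\xi_i$ in the linear program of Section 3 by $s_i\le\zeta_i\le t_i$. This program allows $\bar r_i>t_i$, so we read $\omega$-division as $w=\min\{\bar r_q,t_q\}$. With that convention, both results above remain true. We need only check (3.4) and (4.1).

If $\mathbf x\in X$ and $\mathbf r(\mathbf x)\in B$, then $\zeta_i=r_i(\mathbf x)$ is feasible by Lemma 3.1. This gives (3.4).

At an optimal solution, $s_i\le\zeta_i\le f_i$ forces $\bar r_i\ge s_i$. Hence $w\in[s_q,t_q]$, and $\beta\le1$ in (3.3). The second identity in (3.3) then shows that $e_i>0$ implies $\bar r_i<t_i$. If the left side of (4.1) is not positive, there is nothing to prove. Otherwise $0<\bar z(B)-F(\bar{\mathbf x})\le p\,e_j$, because $\zeta_i\le\phi_i$ for all $i$. Thus $\bar r_j\in[s_j,t_j]$, and the proof of Lemma 4.1 applies unchanged.

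## References

[1] Charnes, A. and W.W. Cooper, "Programming with linear fractional functionals", *Naval Research Logistics Quarterly* **9** (1962), 181–186.

[2] Falk, J.E. and S.W. Palocsay, "Image space analysis of generalized fractional programs", *Journal of Global Optimization* **4** (1994), 63–88.

[3] Falk, J.E. and R.M. Soland, "An algorithm for separable nonconvex programming problems", *Management Science* **15** (1969), 550–569.

[4] Horst, R. and H. Tuy, *Global Optimization: Deterministic Approaches*, 2nd ed., Springer-Verlag (Berlin, 1993).

[5] Jiao, H. and Y. Shang, "Image space branch-reduction-bound algorithm for globally solving the sum of affine ratios problem", *Journal of Computational Mathematics* **43** (2025), 203–228.

[6] Kuno, T., "A branch-and-bound algorithm for maximizing the sum of several linear ratios", Technical Report ISE-TR-00-175, University of Tsukuba (2000). Journal version: *Journal of Global Optimization* **22** (2002), 155–174.

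[7] Kuno, T., "A revision of the trapezoidal branch-and-bound algorithm for linear sum-of-ratios problems", *Journal of Global Optimization* **33** (2005), 215–234.

[8] Tuy, H., *Convex Analysis and Global Optimization*, Kluwer Academic Publishers (Dordrecht, 1998).

[9] Udell, M. and S. Boyd, "Maximizing a sum of sigmoids", working draft, Stanford University (2014).

[10] Zhang, B., "Outer-space branch-and-bound algorithm for generalized linear multiplicative programs", arXiv:2312.15384.
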